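# Query Learning with Weak Queries: Exact Rates for Rényi Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group identification, an unknown object belongs to one of $m$ groups, and its group must be found by asking "yes" or "no" queries. Bellala, Bhavnani and Scott proposed a family of greedy algorithms for this task, $\lambda$-GGBS, based on Rényi entropy. We compare this family with optimal trees when the queries are weak learners with advantage $\gamma$ and an error probability $\varepsilon=m^{-\beta}$ is allowed. First, for every $\lambda\in(1,2]$ we determine the worst-case number of queries of $\lambda$-GGBS, including the leading constant. Then we show that, for $\beta$ up to a critical value, exactly one value of $\lambda$ attains the minimax optimum over all decision trees. Under a weaker variance condition and as $\gamma\to0$, the family attains the optimum for every $\beta$. The limit $\lambda\to1$, which is the usual information gain criterion, is far from optimal. It needs $m^{\Theta(\log m)}$ leaves where $\lambda$-GGBS needs polynomially many.

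## 1 Introduction

A group identification problem consists of a finite set $\Theta$ of objects, a prior $\Pi$ on $\Theta$, a partition of $\Theta$ into $m$ groups, and a set $Q$ of queries. A query is a subset of $\Theta$, and asking it reveals whether it contains the unknown object. A strategy for finding the group of the object is a binary decision tree. Multiclass decision tree induction is the same problem, with examples as objects and classes as groups.

Bellala, Bhavnani and Scott [1] were motivated by first responders who must name the class of a toxic chemical from symptoms. In such a setting there may be many classes, and one symptom may say little about the class. Time is also limited, so a small probability of error must be accepted. It is then natural to ask how many queries are needed, and whether a greedy rule achieves that number.

The algorithm $\lambda$-GGBS of [1] chooses queries by a Rényi entropy of order $\alpha=1/(1+\log_2\lambda)$. Its limit as $\lambda\to1$, called GGBS, maximizes information gain. The paper [1] ends by asking how these greedy trees relate to optimal ones. We answer a minimax version of that question. The cost is the largest number of queries asked, the error probability is at most $\varepsilon$, and the queries satisfy a weak learning condition with advantage $\gamma$.

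First, we find the exact rate of each algorithm with $1<\lambda\le2$, for every $\gamma$. For small $\gamma$, the number of queries that $\lambda$-GGBS needs in the worst case is
$$\frac1{2\gamma^2}\left(\frac{\ln m}{\alpha}+\frac{\ln(1/\varepsilon)}{1-\alpha}\right).$$

Second, we show that the lower envelope of these rates is the optimum over all trees. For small $\gamma$ and $\varepsilon>1/m$, it equals
$$\frac{\big(\sqrt{\ln m}+\sqrt{\ln(1/\varepsilon)}\big)^2}{2\gamma^2},\qquad\text{attained at}\quad \log_2\lambda=\sqrt{\frac{\ln(1/\varepsilon)}{\ln m}}.$$
So no amount of lookahead improves the worst-case leading term, and the required accuracy determines the right $\lambda$.

Third, we show that information gain pays the product $\ln m\cdot\ln(1/\varepsilon)$ in place of the sum. Its trees can be superpolynomially larger than those of $\lambda$-GGBS, however they are pruned.

### 1.1 Background and related work

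Without an assumption on the queries, information gain can be almost a factor $|\Theta|$ from optimal [3]. Other criteria achieve a factor $O(\log|\Theta|)$ [4].

Kearns and Mansour [5] introduced the weak learning analysis of greedy trees. For two groups, they showed that $(1/\varepsilon)^{O(1/\gamma^2)}$ leaves suffice for their square-root criterion, which coincides with $2$-GGBS in that case. For many groups, under a different weak hypothesis assumption, the analyses in [6, 7] bound the number of leaves with an exponent of order $\gamma^{-2}\ln m$ or larger. The exponent obtained here does not grow with $m$.

Boosting with output codes [8, 9] combines binary weak learners by voting. The error bound in [9] has the same form as the case $\lambda=2$ of Theorem 1. Our results show that this rate is not optimal when $\varepsilon$ is a small negative power of $m$. Optimal boosting with multiclass weak learners is studied in [10]. We use two standard tools from boosting: the minimax theorem, and weak learners that behave like noisy copies of the label [11].

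The rates we obtain are familiar in channel coding. The function $E_\gamma$ below is Gallager's function for the binary symmetric channel, and the envelope in Theorem 6 corresponds to the reliability function of a very noisy channel [12]. Arimoto [13] related Gallager's function to Rényi entropy. Powers of the posterior have been used to design feedback codes [14, 15]. Our lower bounds for arbitrary trees adapt the change-of-measure proof of the sphere-packing bound [16] and the idea of the straight-line bound [17].

In our setting there is no channel. The answers are deterministic, they may be arbitrarily dependent, and the greedy rule is free to prefer queries other than the weak learners. To our knowledge, the exact rates of the greedy trees, their optimality in this setting, and the separation from information gain are new.

### 1.2 Notation

We follow the notation of [1]. The groups are $\Theta^1,\dots,\Theta^m$, and $\Pi_{\mathbf y}$ is their distribution. For a node $a$, the set $\Theta_a$ contains the objects that reach $a$, and $\Theta_a^i=\Theta_a\cap\Theta^i$. The prior masses of these sets are $\pi_{\Theta_a}$ and $\pi_{\Theta_a^i}$. The children of $a$ are $l(a)$ and $r(a)$.

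Each leaf names its most probable group, so a tree $T$ has error
$$\operatorname{err}(T)=\sum_{\text{leaves }j}\Big(\pi_{\Theta_j}-\max_i\pi_{\Theta_j^i}\Big).$$
A *pruning* of a tree is obtained by turning some internal nodes into leaves.

For $\lambda>1$, put
$$\rho=\log_2\lambda,\qquad\alpha=\frac1{1+\rho},\qquad \mathcal D_\alpha(\Theta_a)=\Big[\sum_i\big(\pi_{\Theta_a^i}/\pi_{\Theta_a}\big)^\alpha\Big]^{1/\alpha}.$$
If $H_\alpha$ is the Rényi entropy in bits, then $\mathcal D_\alpha(\Theta)=\lambda^{H_\alpha(\Pi_{\mathbf y})}\le m^\rho$.

We write $\bar x=1-x$. The binary entropy $h(x)$ and the binary divergence $\mathrm{KL}(x\|z)$ are in nats. The *rates* of a query $q$ under a distribution $P$ on $\Theta$ are $x_i=P(q\mid\Theta^i)$, with groups of probability zero ignored. At a node $a$ we take $P=\Pi(\cdot\mid\Theta_a)$. For a probability vector $w$, the variance of $x_i$ when $i\sim w$ is $\operatorname{Var}_w(x)$.

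## 2 Weakly Learnable Groups

A *coloring* is a vector $s\in\{\pm1\}^m$. It defines a two-class problem in which the correct answer is $1$ on groups of color $+1$ and $0$ on the others. Fix $\gamma\in(0,1/2)$ and let $p=\frac12+\gamma$.

**Definition 1 (Weak learnability).** A coloring is *weakly learnable* if, for every distribution on $\Theta$, some query gives the correct answer with probability at least $p$. A problem is *$\gamma$-learnable* if there is a distribution on weakly learnable colorings under which any two groups get different colors with probability at least $1/2$.

For example, it suffices that the columns of a Hadamard code be weakly learnable. The lower bounds in this section hold even when every coloring is weakly learnable. We analyze the algorithm of [1] with a limit on the number of queries.

> **Algorithm 1: $\lambda$-GGBS with budget $d$**
>
> Start with the root as the only leaf.
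>
> While some leaf $a$ of depth less than $d$ contains more than one group, split it by a query that minimizes
> $$\pi_{\Theta_{l(a)}}\mathcal D_\alpha(\Theta_{l(a)})+\pi_{\Theta_{r(a)}}\mathcal D_\alpha(\Theta_{r(a)}).$$

Define
$$E_\gamma(\lambda)=-\frac1\alpha\ln\frac{(1+2\gamma)^\alpha+(1-2\gamma)^\alpha}{2}.$$
This is positive, continuous and strictly increasing in $\gamma$. As $\gamma\to0$, we have $E_\gamma(\lambda)\sim2(1-\alpha)\gamma^2$.

**Theorem 1.** *Let $1<\lambda\le2$. On every $\gamma$-learnable problem, the tree $T_d$ of Algorithm 1 satisfies*
$$\operatorname{err}(T_d)\le\frac{\lambda^{H_\alpha(\Pi_{\mathbf y})}-1}{\rho}\;e^{-dE_\gamma(\lambda)}.$$

*Proof.* Write $E=E_\gamma(\lambda)$. At a node $a$, let
$$Z_a=\pi_{\Theta_a}\mathcal D_\alpha(\Theta_a),\qquad F_a=Z_a-\pi_{\Theta_a},\qquad w_i=(\pi_{\Theta_a^i}/Z_a)^\alpha .$$
Then $w$ is a probability vector. A query with rates $x$ gives $Z_{l(a)}+Z_{r(a)}=Z_a\Gamma_w(x)$, where
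$$\Gamma_w(x)=\Big(\sum_iw_ix_i^\alpha\Big)^{1/\alpha}+\Big(\sum_iw_i\bar x_i^\alpha\Big)^{1/\alpha}.$$
Thus the algorithm minimizes $\Gamma_w$, which is concave in $x$. Hölder's inequality gives
$$\Gamma_w(x)^\alpha=\max_{z\in[0,1]}\sum_iw_i\Phi(x_i,z),\qquad \Phi(x,z)=x^\alpha z^{1-\alpha}+\bar x^\alpha\bar z^{1-\alpha}.\tag{1}$$
The function $\Phi$ is concave in each argument and has its maximum $1$ at $x=z$. It therefore does not decrease when one argument moves toward the other. In particular, clipping both arguments to $[\bar p,p]$ does not decrease $\Phi$. By (1), clipping the rates to $[\bar p,p]$ does not decrease $\Gamma_w$.

Let $s$ be weakly learnable. By the minimax theorem, there is a random query that is correct on each object with probability at least $p$. Its mean rates, after clipping, equal $\frac12+\gamma s$. By concavity, some query has $\Gamma_w(x)\le\Gamma_w(\frac12+\gamma s)$.

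Put $\sigma=\sum_iw_is_i$ and $\eta=(p^\alpha-\bar p^\alpha)/(p^\alpha+\bar p^\alpha)$. Then
$$\Gamma_w(\tfrac12+\gamma s)=\tfrac12e^{-E}\big[(1+\eta\sigma)^{1+\rho}+(1-\eta\sigma)^{1+\rho}\big].$$
Since $0<\rho\le1$, this is a power series in $\sigma^2$ with nonnegative coefficients. It equals $e^{-E}$ at $\sigma=0$ and $1$ at $\sigma=1$. Hence it is at most $1-(1-e^{-E})(1-\sigma^2)$. Under the distribution in Definition 1, $\mathbb E\sigma^2\le\sum_iw_i^2$. So the chosen query satisfies
$$1-\Gamma_w(x)\ge(1-e^{-E})\Big(1-\sum_iw_i^2\Big).\tag{2}$$

Next, $F_a=Z_a(1-\sum_iw_i^{1+\rho})\le Z_a(1-\sum_iw_i^2)$. Also $F_a-F_{l(a)}-F_{r(a)}=Z_a(1-\Gamma_w(x))$. Therefore
$$F_{l(a)}+F_{r(a)}\le e^{-E}F_a .$$
Nodes with a single group have $F=0$. It follows that the sum of $F$ over the leaves of $T_d$ is at most $e^{-dE}F_{\rm root}$.

Finally, if the largest group has posterior probability $u$ at $a$, then $\mathcal D_\alpha(\Theta_a)\ge u^{-\rho}\ge1+\rho(1-u)$. So a leaf $a$ contributes at most $F_a/\rho$ to the error. $\square$

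As $\gamma\to1/2$, we have $e^{E}\to\lambda$. The bound then becomes a tail bound of order $\lambda^{H_\alpha-d}$, as in Campbell's coding theorem [2]. The next result shows that the analysis is tight for every $\gamma$.

Let $d_\lambda$ be the least depth at which $\lambda$-GGBS has error at most $\varepsilon$ on all $\gamma$-learnable problems with at most $m$ groups, however ties are broken. Let $t_\lambda$ be the least number of leaves that suffices on all these problems, when the greedy tree may be pruned in the best way. Define $d_1,t_1$ in the same way for GGBS, and $d_*,t_*$ for arbitrary trees. In each case $\log_2t\le d$.

From now on, $\varepsilon=m^{-\beta}$ for a fixed $\beta>0$, and $\sim$ refers to $m\to\infty$ unless stated otherwise.

**Theorem 2.** *For every $\gamma\in(0,1/2)$, $\beta>0$ and $1<\lambda\le2$,*
$$d_\lambda\sim\log_2t_\lambda\sim\frac{(\rho+\beta)\ln m}{E_\gamma(\lambda)}.$$
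*The lower bound holds for every $\lambda>1$.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, see Appendix B. $\square$

In the next two subsections, we compare this rate with the optimum and with the limit $\lambda\to1$.

### 2.1 Optimal case

Define
$$\delta_\lambda=\frac{p^\alpha}{p^\alpha+\bar p^\alpha},\qquad\beta(\lambda)=\frac{\mathrm{KL}(\delta_\lambda\|p)}{\mathrm{KL}(\delta_\lambda\|\frac12)}.$$
As $\lambda$ increases from $1$, the number $\delta_\lambda$ moves from $p$ toward $\frac12$. So $\beta(\lambda)$ increases continuously from $0$. For small $\gamma$, $\beta(\lambda)$ is close to $\rho^2$.

**Theorem 3.** *Let $\gamma\in(0,1/2)$ and $0<\beta\le\beta(2)$. Let $\lambda\in(1,2]$ satisfy $\beta(\lambda)=\beta$. Then*
$$d_*\sim d_\lambda\sim\frac{\ln m}{\mathrm{KL}(\delta_\lambda\|\frac12)}.$$
*For every other $\lambda'>1$, we have $\liminf_{m\to\infty}d_{\lambda'}/d_*>1$.*

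*Proof.* Expanding the logarithms shows that, for every $\delta\in(0,1)$ and $\lambda>1$,
$$\mathrm{KL}(\delta\|p)+\rho\,\mathrm{KL}(\delta\|\tfrac12)=E_\gamma(\lambda)+(1+\rho)\,\mathrm{KL}(\delta\|\delta_\lambda).$$
Put $I=\mathrm{KL}(\delta_\lambda\|\frac12)$. Taking $\delta=\delta_\lambda$ gives $E_\gamma(\lambda)=(\rho+\beta)I$, so $d_\lambda\sim(\ln m)/I$ by Theorem 2. Appendix C proves the matching lower bound on $d_*$.

Using the same $\delta$ in the identity for $\lambda'$ gives $E_\gamma(\lambda')<(\log_2\lambda'+\beta)I$. The last claim now follows from the lower bound in Theorem 2. $\square$

Thus each $\lambda\in(1,2]$ is the right parameter for one level of accuracy. In [1], the worst-case cost of exact identification leads to the choice $\lambda\to\infty$. With weak queries and a small allowed error, the best choice is finite.

### 2.2 Shannon case

The rate in Theorem 2 diverges as $\lambda\to1$. At the limit, the order of growth changes.

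**Theorem 4.** *For $0<\gamma\le1/4$ and $\beta>0$,*
$$\frac{\beta}{3\gamma^2}\le\liminf_{m\to\infty}\frac{\log_2t_1}{(\ln m)^2}\le\limsup_{m\to\infty}\frac{d_1}{(\ln m)^2}\le\frac{\beta(1+\beta)}{2\gamma^2}.$$

*Proof.* See Appendix D. $\square$

At error $1/m$, information gain needs $m^{\Theta(\gamma^{-2}\log m)}$ leaves in the worst case, while $2$-GGBS needs $m^{\Theta(\gamma^{-2})}$. The lower bound covers every order of expanding leaves and every stopping rule. In the hard instance, information gain resolves the most probable block of groups and learns nothing about the others. When that block turns out to be wrong, it must start again on the next one.

## 3 Weakly Separable Groups

We now consider a weaker condition, under which no coloring has to be learnable. It asks only that the rates of some query vary between groups.

**Definition 2 (Weak separability).** A problem is *$\gamma$-separable* if, for every distribution $P$ on $\Theta$ with group probabilities $w$, some query has rates $x$ under $P$ with
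$$\operatorname{Var}_w(x)\ge\gamma^2\Big(1-\sum_iw_i^2\Big).$$

Every $\gamma$-learnable problem is $\gamma$-separable. To see this, take the random query associated with a coloring $s$ in the proof of Theorem 1. Its mean rates differ by at least $2\gamma$ between groups of different colors. By convexity of the variance, some query has $\operatorname{Var}_w(x)\ge2\gamma^2\sum_{i,j}w_iw_j\mathbf 1[s_i\ne s_j]$. Averaging over $s$ gives the claim.

**Theorem 5.** *On $\gamma$-separable problems, Theorem 1 holds with $E_\gamma(\lambda)$ replaced by $2(1-\alpha)\gamma^2$.*

*Proof.* We use the following Pinsker-type inequality of Gilardoni [18]:
$$1-\Phi(x,z)\ge2\alpha(1-\alpha)(x-z)^2.\tag{3}$$
For completeness, let $\psi(r)=\alpha r+1-\alpha-r^\alpha$. The formula $r^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{r\,v^{\alpha-1}}{r+v}\,dv$ gives
$$\psi(r)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{(r-1)^2v^\alpha}{(1+v)^2(r+v)}\,dv=\int_0^1\frac{(r-1)^2}{cr+\bar c}\,d\nu(c).$$
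Here $c=1/(1+v)$, and $\nu$ is a positive measure of mass $\psi''(1)/2=\alpha(1-\alpha)/2$. Hence, with $y_c=cx+\bar cz$,
$$1-\Phi(x,z)=z\psi(x/z)+\bar z\psi(\bar x/\bar z)=\int_0^1\frac{(x-z)^2}{y_c\bar y_c}\,d\nu(c).$$
Since $y_c\bar y_c\le1/4$, this proves (3). The endpoints follow by continuity.

At a node $a$, apply Definition 2 to the distribution that picks a group $i$ with probability $w_i$ and then an object from $\Pi(\cdot\mid\Theta_a^i)$. Put $E=2(1-\alpha)\gamma^2$. By (1) and (3), the resulting query has
$$\Gamma_w(x)\le\big(1-2\alpha(1-\alpha)\operatorname{Var}_w(x)\big)^{1/\alpha}\le e^{-E(1-\sum_iw_i^2)}.$$
Convexity of the exponential gives (2). The rest of the proof of Theorem 1 is unchanged. $\square$

For this class we can determine the optimum at every error level, and for the number of leaves as well as the depth. Write $f\simeq g$ if $\limsup_{m\to\infty}|f/g-1|$ tends to $0$ as $\gamma\to0$.

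**Theorem 6.** *Define $d_\lambda,t_\lambda,d_*,t_*$ over $\gamma$-separable problems. For every $\beta>0$ and $1<\lambda\le2$,*
$$d_\lambda\simeq\log_2t_\lambda\simeq\Big(\frac1\alpha+\frac\beta{1-\alpha}\Big)\frac{\ln m}{2\gamma^2},\qquad d_*\simeq\log_2t_*\simeq\Psi(\beta)\,\frac{\ln m}{2\gamma^2},$$
*where*
$$\Psi(\beta)=\min_{1/2\le\alpha<1}\Big(\frac1\alpha+\frac\beta{1-\alpha}\Big)=\begin{cases}(1+\sqrt\beta)^2,&\beta\le1,\\ 2(1+\beta),&\beta\ge1.\end{cases}$$
*In particular, $\lambda$-GGBS attains the optimum when $\log_2\lambda=\min\{1,\sqrt\beta\}$.*

*Proof.* The upper bounds follow from Theorem 5, since $\rho/(1-\alpha)=1/\alpha$. The lower bound on $t_\lambda$ follows from Theorem 2, because learnable problems are separable. For the lower bound on $t_*$, see Appendix C. $\square$

## 4 Conclusions

We determined the exact worst-case rates of the Rényi splitting rules of [1], for $1<\lambda\le2$, under weak learning. Their lower envelope is the optimum over all decision trees. This holds at every fixed advantage up to a critical accuracy, and at every accuracy for separable problems as the advantage tends to zero. Information gain is superpolynomially worse in tree size.

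These results compare worst cases over a class of problems. They do not give an instance-by-instance guarantee for the exponential cost of exact identification. We also leave open the value of $d_*$ for $\gamma$-learnable problems when $\beta>\beta(2)$, which is related to low-rate coding with feedback.

## Appendix A: Noisy Queries

We describe each hard problem by a finite random experiment that first draws a group and then draws the answers to all queries. The objects are the outcomes of positive probability.

Let $\mathcal X\subset(0,1)^m$ be a finite set of rational vectors, and let $N$ be a common multiple of their denominators. Given group $i$, draw for each $x\in\mathcal X$ a uniformly random $N$-bit string with exactly $Nx_i$ ones. Given the group, these strings are independent of each other and of the rest of the experiment. Each bit is a query, called a *copy of $x$*.

**Lemma 1.**

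1. *If $\frac12+\gamma_0s\in\mathcal X$ with $\gamma_0\ge\gamma$, then the coloring $s$ is weakly learnable.*
2. *Under any distribution on the objects with group probabilities $w$, some copy of $x$ has rates with variance at least $\operatorname{Var}_w(x)$.*
3. *Suppose the copies are the only queries. Consider trees with a bounded number of leaves and no query repeated on a path. As $N\to\infty$, their errors converge uniformly to their errors in the ideal model, where each copy of $x$ returns a fresh Bernoulli$(x_i)$ bit.*

*Proof.* Each object of group $i$ answers $1$ to exactly a fraction $x_i$ of the copies of $x$. Averaging over the copies gives (1), and also gives (2) by convexity of the variance. For (3), a bounded number of draws without replacement converges in law to independent draws. $\square$

Repeated queries can be deleted from a tree, so the restriction in part 3 costs nothing. To *add a background of advantage $\gamma_0$* means to add copies of $\frac12+\gamma_0s$ for every coloring $s$. For rational $\gamma_0\ge\gamma$, this makes any problem $\gamma$-learnable.

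## Appendix B: Proof of Theorem 2

We construct queries that are slightly more attractive than the background and that never distinguish two particular groups.

**Parameters.** Fix $\lambda>1$. Take $\zeta>\gamma$ close to $\gamma$, and a rational $\gamma_0\in[\gamma,\zeta)$ with $(\frac12+\zeta)\zeta\le\gamma_0$. A small constant $\tau\in(0,\frac12)$ will be chosen below. Put
$$\mu=\tfrac12\big[(1+2\zeta)^\alpha+(1-2\zeta)^\alpha\big]=e^{-\alpha E_\zeta(\lambda)},\qquad g=\mu^\tau,\qquad b=\mu^{1-\tau},$$
$$d=\Big\lfloor\frac{(\rho+\beta)\ln m}{E_\zeta(\lambda)}\Big\rfloor,\qquad K=\Big\lfloor\frac{m-2}{d}\Big\rfloor .$$

**Groups.** There are blocks $0,\dots,d-1$ of $K$ groups each, and two *special* groups. Set
$$u_i=\begin{cases}1/K&\text{in block }0,\\ (1-g)b^j/K&\text{in block }j\ge1,\\ \tau b^d&\text{for a special group.}\end{cases}$$
The prior of group $i$ is proportional to $u_i^{1/\alpha}$.

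Before normalization, the blocks have total mass at most $dK^{-\rho}=m^{-\rho+o(1)}$. Each special group has mass at least $\tau^{1/\alpha}m^{-(1-\tau)(\rho+\beta)}$. So each special group has a prior $\varepsilon_1$ with
$$\varepsilon_1\ge\min\big\{\tfrac14,\ m^{-\beta+\tau(\rho+\beta)-o(1)}\big\}>4\varepsilon\quad\text{for large }m.\tag{4}$$

**Queries.** Call a group *active at time $n$* if it lies in a block $j\le n$. Let $s_{in}\in\{\pm1\}$ be signs, chosen below. Put $x_{in}=\frac12+\zeta s_{in}$ if $i$ is active at time $n$, and $x_{in}=\frac12$ otherwise.

Given group $i$, draw independent bits $X_n\sim\text{Bernoulli}(x_{in})$ for $0\le n<d$. For every binary string $\omega$ of length $n<d$ there is a query $q_\omega$. It returns $X_n$ if $(X_0,\dots,X_{n-1})=\omega$, and an independent fair coin otherwise. Add a background of advantage $\gamma_0$.

By *node $\omega$* we mean the set of objects whose bits $X$ begin with $\omega$. At this node, $w_i$ is proportional to
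$$u_i(\omega)=u_i\prod_{k<n}\big(2\Pr[X_k=\omega_k\mid i]\big)^\alpha .$$
The inactive groups contribute at most
$$\frac{(1-g)b^{n+1}}{1-b}+2\tau b^d\le\frac{\tau}{1-\tau}b^n+2\tau b^n\le4\tau b^n.\tag{5}$$
Here we used $1-g\le\tau\ln(1/\mu)$ and $1/b-1\ge(1-\tau)\ln(1/\mu)$. Call $\omega$ *balanced* if
$$\sum_{i\text{ active}}u_i(\omega)\ge\frac{b^n}2\qquad\text{and}\qquad\Big|\sum_{i\text{ active}}u_i(\omega)s_{in}\Big|\le\tau b^n .$$

**The greedy choice.** We claim that $q_\omega$ is the unique best query at a balanced node $\omega$.

By (5), the $w$-weights of its rates $\frac12+\zeta$, $\frac12-\zeta$ and $\frac12$ are within $O(\tau)$ of $\frac12$, $\frac12$ and $0$. The value of $\Gamma_w$ is a continuous function of these three weights, and it equals $e^{-E_\zeta(\lambda)}$ at $(\frac12,\frac12,0)$. We can therefore fix $\tau$, independently of $m$, so that $q_\omega$ has $\Gamma_w<e^{-E_{\gamma_0}(\lambda)}$.

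A query $q_{\omega'}$ with $\omega'$ a proper prefix of $\omega$ is constant at the node, so it has $\Gamma_w=1$. Every other query has all its rates within $\gamma_0$ of $\frac12$:

- A background query has rates $\frac12\pm\gamma_0$.
- If $\omega'$ is incomparable with $\omega$, then $q_{\omega'}$ is a fair coin.
- If $\omega'$ properly extends $\omega$, each group continues to $\omega'$ with probability at most $\frac12+\zeta$. So the rates are within $(\frac12+\zeta)\zeta\le\gamma_0$ of $\frac12$.

For these queries, taking $z=\frac12$ in (1) gives
$$\Gamma_w\ge\Phi(\tfrac12+\gamma_0,\tfrac12)^{1/\alpha}=e^{-E_{\gamma_0}(\lambda)}.$$
This proves the claim.

**Counting leaves.** Choose the signs as in Lemma 2 below. Then the greedy tree contains at least $2^{d-1}$ nodes $\omega$ of depth $d$. Each holds mass $\varepsilon_12^{-d}$ of each special group.

In a pruning with at most $2^{d-2}$ leaves, at least $2^{d-2}$ of these nodes are not internal, so each of those lies inside a leaf. Every leaf misclassifies at least one special group. By (4), the error is at least $\varepsilon_1/4>\varepsilon$. Hence $\log_2t_\lambda\ge d-2$ for large $m$. Letting $\zeta\downarrow\gamma$ proves the theorem. $\square$

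**Lemma 2.** *For large $m$, the signs can be chosen so that at least half of the strings of length $d$ have only balanced proper prefixes.*

*Proof.* Choose the signs independently and uniformly, and fix $\omega$ of length $n<d$. The variables $u_i(\omega)$ are independent of each other and of the signs $s_{in}$. For $i$ in block $j\le n$,
$$\mathbb E\,u_i(\omega)=u_i\mu^{n-j}=\frac{c_jb^n}{K},\qquad c_0=g^n,\quad c_j=(1-g)g^{n-j}\ \ (j\ge1).$$
These coefficients satisfy $\sum_{j\le n}c_j=1$. Since $(1+2\zeta)^\alpha\le2\mu$, we also have $u_i(\omega)\le2^{n-j}\,\mathbb E\,u_i(\omega)$.

Let $H=\lfloor\frac14\log_2K\rfloor$. The blocks with $n-j>H$ have total expectation at most $g^Hb^n$. Over the other active blocks,
$$\sum_i\mathbb E\,u_i(\omega)^2\le\frac{4^Hb^{2n}}{K}\le\frac{b^{2n}}{\sqrt K}.$$
It follows that each of
$$\sum_{i\text{ active}}u_i(\omega)-b^n\qquad\text{and}\qquad\sum_{i\text{ active}}u_i(\omega)s_{in}$$
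has expected absolute value at most $(2g^H+K^{-1/4})b^n=m^{-\Omega(1)}b^n$.

By Markov's inequality, $\omega$ is unbalanced with probability $m^{-\Omega(1)}$. A string of length $d$ has $O(\ln m)$ prefixes. So the expected fraction of strings with an unbalanced proper prefix tends to $0$. $\square$

## Appendix C: Lower Bounds in Theorems 3 and 6

Both bounds come from one construction. The groups are the pairs $(c,f)\in\{1,\dots,K\}\times\{\pm1\}$, with the uniform prior. For fixed rational $\zeta,\xi,\chi\in(0,\frac12)$, the queries are copies of three kinds of vectors:

- *coarse:* $\frac12+\zeta s_c$, for each $s\in\{\pm1\}^K$;
- *fine:* $\frac12+\xi f$;
- *point:* $\frac12+\chi\mathbf 1[c=c_0]$, for each $c_0$.

The *reduced problem* has groups $c\in\{1,\dots,K\}$ and only coarse queries. For $\delta\in(\frac12,\frac12+\zeta)$, put
$$I=\mathrm{KL}(\delta\|\tfrac12),\qquad J=\mathrm{KL}(\delta\|\tfrac12+\zeta),\qquad J'=\mathrm{KL}(\tfrac12\|\tfrac12+\xi).$$
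Lemma 3 below bounds the error in the ideal model. By Lemma 1, half of that bound holds in the finite problem when $N$ is large. Fix a small $\tau>0$.

**Theorem 3.** Use the reduced problem with $K=m$ and $\zeta\ge\gamma$. It is $\gamma$-learnable. Take $\delta=\delta_\lambda$ and $n_1=\lfloor(1-\tau)(\ln m)/I\rfloor$. If $\zeta$ is close enough to $\gamma$, then $(1-\tau)J/I<\beta$. By Lemma 3, every tree of depth at most $n_1$ has error greater than $m^{-\beta}$ for large $m$. Letting $\tau\to0$ gives the lower bound. $\square$

**Theorem 6.** Let $\gamma$ be small and $K=\lfloor m/2\rfloor$. Choose
$$\zeta^2,\ 2\xi^2\in[\gamma^2(1+\gamma),\ \gamma^2(1+2\gamma)],\qquad\chi\in[3\sqrt\gamma,\ 4\sqrt\gamma].$$
We first check that the problem is $\gamma$-separable. By Lemma 1, it suffices to find a suitable vector for each $w$. Draw two groups independently from $w$, and put
$$u=\Pr[c\ne c'],\qquad v=\Pr[c=c',\ f\ne f'].$$
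Then $1-\sum_iw_i^2=u+v$, so we need variance at least $\gamma^2(u+v)$.

A random coarse vector has mean variance $\zeta^2u$, which suffices if $v\le\gamma u$. The fine vector has variance at least $2\xi^2v$, which suffices if $u\le\gamma v$.

In the remaining case, $\min(u,v)\ge\gamma(u+v)/2$. Let $W$ be the largest probability of a value of $c$. Then $W\ge1-u\ge v$ and $1-W\ge u/2$. The corresponding point vector has variance
$$\chi^2W(1-W)\ge\tfrac12\chi^2u(1-u)\ge\tfrac14\chi^2\min(u,v)\ge\gamma^2(u+v).$$

Now put $\beta_1=\min(\beta,1)$ and $\delta=\frac12+\zeta/(1+\sqrt{\beta_1})$. As $\gamma\to0$,
$$I\sim\frac{2\gamma^2}{(1+\sqrt{\beta_1})^2},\qquad \frac JI\to\beta_1,\qquad J'\sim\gamma^2 .$$
Take
$$n_1=\Big\lfloor\frac{(1-\tau)\ln K}{I}\Big\rfloor,\qquad n_2=\Big\lfloor\frac{(1-\tau)(\beta-\beta_1)\ln K}{J'}\Big\rfloor .$$
For small $\gamma$, we have $n_1J+n_2J'\le(1-\tau/2)\beta\ln K$. Lemma 3 then gives $t_*\ge\frac18(\frac12+\chi)^{-(n_1+n_2)}$ for large $m$. Moreover,
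$$n_1+n_2\simeq(1-\tau)\big[(1+\sqrt{\beta_1})^2+2(\beta-\beta_1)\big]\frac{\ln m}{2\gamma^2}=(1-\tau)\Psi(\beta)\frac{\ln m}{2\gamma^2}.$$
Since $\chi\to0$ as $\gamma\to0$ and $\tau$ is arbitrary, the lower bound follows. $\square$

**Lemma 3.** *Let $n_1,n_2=O(\ln K)$ with $n_1I\le(1-\tau)\ln K$, and let $d=n_1+n_2$. Suppose a tree has depth at most $d$, or has at most $\frac18(\frac12+\max\{\zeta,\xi,\chi\})^{-d}$ leaves. Then its error in the ideal model is at least*
$$\exp\big(-n_1J-n_2J'-o(\ln K)\big),$$
*uniformly over such trees as $K\to\infty$. The same holds for the reduced problem with $n_2=0$.*

*Proof.* Let $U_k$ indicate that the $k$th coarse query asked is answered in agreement with $s_c$. Let $V_k$ indicate that the $k$th fine query is answered in agreement with $f$. Under the true law $P$, these are independent Bernoulli variables with means $\frac12+\zeta$ and $\frac12+\xi$.

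Define $\widetilde P$ by changing the means of $U_1,\dots,U_{n_1}$ to $\delta$ and those of $V_1,\dots,V_{n_2}$ to $\frac12$. By the law of large numbers,
$$\ln\frac{d\widetilde P}{dP}\le n_1J+n_2J'+o(\ln K)$$
with $\widetilde P$-probability $1-o(1)$. So it suffices to show that the tree errs with $\widetilde P$-probability at least $1/4$.

Say that the tree *names $c$* when it asks a point query with $c_0=c$, or outputs a group with first coordinate $c$. Let $A$ be the event that it names the true $c$ after at most $d$ queries, of which at most $n_1$ are coarse.

Let $P_0$ be obtained from $\widetilde P$ by making all coarse and point answers fair coins. Under $P_0$ the answers are independent of $c$, so $P_0(A)\le(d+1)/K$.

Until $c$ is first named, point answers are fair under both laws. On $A$, the likelihood ratio of $\widetilde P$ to $P_0$ at that moment is therefore
$$\prod_{k\le\ell}(2\delta)^{U_k}(2\bar\delta)^{1-U_k}\qquad\text{for some }\ell\le n_1 .$$
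The logarithms of the factors are independent, bounded, and have mean $I$ under $\widetilde P$. By Kolmogorov's maximal inequality, all these products are at most $K^{1-\tau/2}$ with $\widetilde P$-probability $1-o(1)$. Hence
$$\widetilde P(A)\le o(1)+(d+1)K^{-\tau/2}=o(1).$$

A leaf reached with at most $n_2$ fine queries has the same $\widetilde P$-probability for both values of $f$. So the probability of being correct at such a leaf is at most $\frac12$.

Every leaf of depth at most $d$ uses at most $n_1$ coarse queries or at most $n_2$ fine queries. Thus the tree is correct at depth at most $d$ with $\widetilde P$-probability at most $\frac12+o(1)$. In the reduced problem, only the bound on $A$ is needed.

Finally, each node of depth $d$ has $\widetilde P$-probability at most $(\frac12+\max\{\zeta,\xi,\chi\})^d$. Under either hypothesis, the tree goes beyond depth $d$ with probability at most $\frac18$. Its error under $\widetilde P$ is therefore at least $\frac38-o(1)$. $\square$

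## Appendix D: Proof of Theorem 4

GGBS maximizes the mutual information between the group and the answer at the current node. We call this quantity the *gain*.

**Upper bound.** Let $w$ be the posterior at a node. By Pinsker's inequality and separability, the best gain is at least
$$2\gamma^2\Big(1-\sum_iw_i^2\Big)\ge2\gamma^2\big(1-\max_iw_i\big).$$
Let $e_n$ be the error at depth $n$, and let $G_n$ be the conditional entropy of the group at that depth. Then $G_n-G_{n+1}\ge2\gamma^2e_n$. Also $e_n\le G_n$, and Fano's inequality gives $G_n\le e_n(1+\ln(m/e_n))$. So, while $e_n>\varepsilon$,
$$G_{n+1}\le\Big(1-\frac{2\gamma^2}{1+\ln(m/\varepsilon)}\Big)G_n .$$
Since $G_0\le\ln m$, we obtain
$$d_1\le1+\frac{(1+\ln(m/\varepsilon))\,\ln((\ln m)/\varepsilon)}{2\gamma^2},$$
which gives the upper bound.

**Construction.** Put $\kappa=\frac72\gamma^2<\frac14$. The ratio $\mathrm{KL}(\frac12+\gamma\|\frac12)/\gamma^2$ increases with $\gamma$ and is less than $2.1$ at $\gamma=\frac14$. So there is a rational $\gamma_0\ge\gamma$ with
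$$\mathrm{KL}(\tfrac12+\gamma_0\|\tfrac12)<\kappa\ln2 .$$
Let $S$ be the largest integer with $(1-\kappa)^S\ge8\varepsilon$, and let $k=\lfloor\log_2((m-2)/S)\rfloor$.

For $0\le j<S$, block $j$ consists of $2^k$ equally likely groups, labeled by $k$-bit strings. Its total prior is $\kappa(1-\kappa)^j$. Two special groups share the remaining mass $(1-\kappa)^S$ equally. There are three kinds of queries:

- For each block and bit position, a *bit query* returns that bit of the label inside the block, and an independent fair coin outside it.
- For each group in a block, a *singleton query* tests membership in that group.
- There is a background of advantage $\gamma_0$.

**The greedy path.** Say that *round $j$ starts* at a node if the earlier blocks have been eliminated and the posterior is the prior conditioned on the remaining groups. Round $0$ starts at the root. At the start of round $j$, block $j$ has posterior $\kappa$, and each later block has less.

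As long as no background query has been asked, each has gain at most $\mathrm{KL}(\frac12+\gamma_0\|\frac12)<\kappa\ln2$. For large $m$, singleton queries in later blocks also have gain below $\kappa\ln2$. A bit query has gain at most $\ln2$ times the posterior of its block.

An unused bit query of block $j$ has gain exactly $\kappa\ln2$. Either answer halves the number of groups left in block $j$ and leaves the posterior of every block unchanged. When $2^r$ groups of the block remain, each of their singleton queries has gain $h(\kappa2^{-r})$.

So GGBS asks bit queries of block $j$ until it chooses one of these singleton queries. That choice requires $h(\kappa2^{-r})\ge\kappa\ln2$, and hence $r\le r_0$ for a constant $r_0$ depending only on $\kappa$. It happens at $r=0$ at the latest, because $h(\kappa)>\kappa\ln2$.

After one or more negative answers to singleton queries, each remaining group of block $j$ has posterior in $(\kappa2^{-r},\frac12)$. Its singleton query then has gain greater than $\kappa\ln2$. Every block still has posterior at most $\kappa$, so no bit query is as good. GGBS therefore continues with the singleton queries of block $j$. If all answers are negative, round $j+1$ starts.

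**Counting leaves.** An object in a special group passes through all $S$ rounds. On the way it answers at least $D=S(k-r_0)$ bit queries by fair coins. The nodes at the end of the last round therefore have total mass $(1-\kappa)^S$. Each has at most a fraction $2^{-D}$ of this mass, shared equally by the two special groups.

A pruning with at most $2^{D-1}$ leaves splits nodes holding at most half of this mass. Its error is at least $(1-\kappa)^S/4>\varepsilon$. Hence
$$\log_2t_1\ge D-1\sim\frac{\beta(\ln m)^2}{\ln2\cdot\ln\frac1{1-\kappa}} .$$
Since $\kappa\le\frac7{32}$, we have $\ln\frac1{1-\kappa}\le1.13\,\kappa$. The denominator is therefore less than $3\gamma^2$, which proves the lower bound. $\square$
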